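# The Chvátal rank of constrained minimum spanning trees with bounded edge lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree whose total length is at most a given bound. Its natural linear relaxation intersects the spanning tree polytope with the length constraint. We ask how many rounds of Chvátal–Gomory cuts make this relaxation exact when the lengths are small nonnegative integers. For lengths 0, 1 and 2 one round suffices, and we give a complete linear description by parity cuts. A single edge of length 3 changes the answer: there are such planar instances on $n$ vertices that need $\log\log n-O(1)$ rounds. Finally, for every fixed bound $\Delta$ on the lengths, $O(\log\log m)$ rounds suffice on all graphs with $m$ edges. Hence, for every fixed $\Delta\ge3$, the worst-case Chvátal rank over simple graphs with $n$ vertices is $\Theta(\log\log n)$.

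**Keywords** Constrained minimum spanning tree · Chvátal rank · Tree edge replacement · Diophantine approximation

## 1 Introduction

A broadcast tree should be cheap, and it should also respect a budget on a second resource such as total delay. This leads to the following problem.

**Definition 1** (*CMST*) The input is a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w\in\mathbb R^E$, lengths $l:E\to\{0,1,\dots,\Delta\}$ and an integer $L$. A spanning tree $T$ is *feasible* if $l(T)\le L$. The task is to find a feasible tree of minimum weight.

Yao and Guo (2020) proposed edge replacement algorithms for the lengths $\{0,1\}$ and $\{0,1,2\}$, and suggested that the method might extend to larger lengths. We study the dual side: how is the optimality of a tree certified by linear inequalities, and does anything change after length 2?

Let $P$ be the spanning tree polytope of $G$. Put $Q=\{x\in P:l(x)\le L\}$, and let $Q_I$ be the convex hull of the feasible trees. The successive Chvátal–Gomory closures are $Q^{(0)}=Q$ and
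$$Q^{(t+1)}=\Big\{x: a(x)\ge\big\lceil \min\nolimits_{x'\in Q^{(t)}}a(x')\big\rceil\ \text{ for all }a\in\mathbb Z^E\Big\},$$
where $a(x)=\sum_e a(e)x_e$. The *Chvátal rank* of $Q$ is the least $t$ with $Q^{(t)}=Q_I$. It is the number of rounds of cuts needed to certify optimality for all weights $w$.

### 1.1 Related works

Aggarwal et al. (1982) showed that CMST is NP-hard. The relaxation $Q$ underlies the approximation schemes of Ravi and Goemans (1996) and Hassin and Levin (2004). For lengths 0 and 1, the matroid intersection theorem of Edmonds (1970) gives $Q=Q_I$, and Gabow and Tarjan (1984) gave fast replacement algorithms. Eisenbrand et al. (2024) proved proximity bounds for matroid bases of a prescribed length, without weights. Liu et al. (2026) proved a weighted proximity theorem for bases that avoid finitely many lengths. These proximity theorems do not address the inequalities of $Q_I$.

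For polytopes in $[0,1]^m$, Eisenbrand and Schulz (2003) bounded the Chvátal rank by $O(m^2\log m)$. Rothvoß and Sanità (2017) constructed examples of rank $\Omega(m^2)$, and Del Pia (2026) proved the matching bound $O(m^2)$. Benchetrit et al. (2018) bounded the rank in terms of two parameters, the notch and the gap, but the notch of a family of spanning trees is unbounded. We know of no earlier bound for $Q$ with $\Delta\ge2$ beyond such general ones.

### 1.2 Our results

Logarithms are to base 2.

1. For lengths in $\{0,1,2\}$ we describe $Q_I$ by explicit parity cuts. The rank is at most 1 (Theorem 1).
2. There are simple planar instances with one edge of length 3, and all other lengths in $\{0,1,2\}$, whose rank is at least $\log\log n-O(1)$ (Theorem 2).
3. For every fixed $\Delta$, the rank is $O(\log\log m)$ (Theorem 3). The hidden constant depends on $\Delta$.

Thus the worst-case rank over simple graphs is $0$ for $\Delta=1$, is $1$ for $\Delta=2$, and is $\Theta(\log\log n)$ for every fixed $\Delta\ge3$. The two cases considered by Yao and Guo are exactly the positive values of $\Delta$ for which the rank is bounded.

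### 1.3 Organization

Section 2 collects standard facts. Sections 3, 4 and 5 prove the three theorems. Section 6 proves a statement on integer vectors used in Section 5, and Section 7 concludes.

## 2 Tree edge replacements and cutting planes

"Tree" always means spanning tree. We identify edge sets with their incidence vectors, and write $\chi_e$ for the vector of one edge. A *tree edge replacement* (TER) of $T$ is a pair $(e,f)$ with $e\in T$ and $f\notin T$ such that $T-e+f$ is a tree. A tree is *$c$-minimum* if it minimizes $c$ among all trees, and $\mathrm{mst}(c)$ denotes the minimum value.

Let $E_a$ be the set of edges of length $a$. The *profile* of $x$ is $y(x)=(x(E_0),\dots,x(E_\Delta))$, and its *slack* is $s(x)=L-l(x)$. We use three known facts.

**(F1)** (Brualdi 1969) For trees $T,T'$, the edges of $T\setminus T'$ and $T'\setminus T$ can be matched so that each pair is a TER of $T$. Also, for each $e\in T\setminus T'$ there is $f\in T'\setminus T$ such that both $T-e+f$ and $T'-f+e$ are trees. Consequently, $T$ is $c$-minimum if and only if $c(f)\ge c(e)$ for all its TERs $(e,f)$, and any two $c$-minimum trees are joined by TERs through $c$-minimum trees.

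**(F2)** (Edmonds 1970) For every integer vector $y$, the polytope $\{x\in P:y(x)=y\}$ is the convex hull of the trees of profile $y$.

**(F3)** (Cook et al. 1987; Schrijver 1986, Chap. 23) The closures of a rational polytope $R$ are rational polytopes, and $\Phi^{(t)}=R^{(t)}\cap\Phi$ for each face $\Phi$ of $R$. For each $d$ there is $\eta(d)$ such that $R^{(\eta(d))}=\emptyset$ for every rational polytope $R\subseteq\mathbb R^d$ without integer points.

If no tree is feasible then $Q=\emptyset$, so we assume that a feasible tree exists. If some $w$-minimum tree is feasible, then $w$ has the same minimum over $Q$ and $Q_I$. All other weights are covered by the usual Lagrangian argument (Ravi and Goemans 1996).

**Lemma 1** *If no $w$-minimum tree is feasible, then there are $\lambda>0$ and two $(w+\lambda l)$-minimum trees $T^-,T^+$ that differ by one TER and satisfy $l(T^-)\le L<l(T^+)$.*

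*Proof* Let $\lambda\ge0$ be least such that some feasible tree is $(w+\lambda l)$-minimum. Then $\lambda>0$, and by continuity some infeasible tree is also $(w+\lambda l)$-minimum. Join these two trees as in (F1). □

## 3 A linear description for CMST with edges of length 0, 1 and 2

### 3.1 The parity cuts

Every $x\in Q$ satisfies $2a(x)\ge\mathrm{mst}(2a+l)-L$. Hence the inequalities
$$a(x)\ \ge\ \Big\lceil\frac{\mathrm{mst}(2a+l)-L}{2}\Big\rceil\qquad(a\in\mathbb Z^E)\tag{1}$$
hold on $Q^{(1)}$.

**Theorem 1** *If all lengths are in $\{0,1,2\}$, then $Q_I$ is the set of points of $Q$ that satisfy (1). In particular, $Q$ has Chvátal rank at most 1.*

Rank 1 is attained by a triangle with lengths $0,0,2$ and $L=1$. The proof is in the spirit of the analysis of bimodular programs by Veselov and Chirkov (2009).

### 3.2 Proof of Theorem 1

Let $Q'$ be the set of points of $Q$ satisfying (1). We show that every $w$ has the same minimum over $Q'$ and $Q_I$. We may take $\lambda,T^-,T^+$ from Lemma 1. Put $c=w+\lambda l$ and
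$$F(x)=c(x)-c(T^-)+\lambda s(x).$$
Then $F$ differs from $w$ by a constant, and $F\ge0$ on $Q$. If $l(T^-)=L$, then $F(T^-)=0$ and we are done. Otherwise $l(T^\pm)=L\pm1$.

Let $\gamma$ be the minimum of $\lambda$ and of the numbers $c(f)-c(e)$, taken over the TERs $(e,f)$ of $T^-$ with $l(f)-l(e)$ odd.

*Some feasible tree has $F\le\gamma$.* If $\gamma=\lambda$, take $T^-$. Otherwise one TER of $T^-$ gives a tree $T$ with $c(T)=c(T^-)+\gamma$ and length $L$ or $L-2$. In the first case take $T$.

In the second case $l(T^+)-l(T)=3$, so $|T\setminus T^+|=2$. By (F1) there are trees $T',T''$ with $T'+T''=T+T^+$, each one TER away from both $T$ and $T^+$. Their lengths lie in $\{L-1,L\}$ and add up to $2L-1$, so one of them, say $T'$, has length $L$. Since $c(T'')\ge c(T^+)$, we get $c(T')\le c(T)$. Thus $F(T')\le\gamma$.

*Every $x\in Q'$ has $F(x)\ge\gamma$.* We may assume $\gamma>0$. For $\tau\in[0,2)$, let $c_\tau(e)$ be the largest integer that has the parity of $l(e)$ and is at most $c(e)/\gamma+\tau$. The average of $c_\tau$ over $\tau$ is $c/\gamma$.

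Let $(e,f)$ be a TER of $T^-$. If $l(e)$ and $l(f)$ have the same parity, then $c_\tau(f)\ge c_\tau(e)$. If not, then $c(f)/\gamma\ge c(e)/\gamma+1$, and so $c_\tau(f)\ge c_\tau(e)+1$. Therefore $T^-$ is $c_\tau$-minimum.

Write $c_\tau=2a+l$. Since $c_\tau(T^-)\equiv L-1\pmod 2$, inequality (1) reads
$$c_\tau(x)-c_\tau(T^-)+s(x)\ge1.$$
Averaging over $\tau$ gives $c(x)-c(T^-)+\gamma s(x)\ge\gamma$. As $\lambda\ge\gamma$, we conclude that $F(x)\ge\gamma$. □

## 4 A lower bound for CMST with one edge of length 3

**Theorem 2** *For all large $n$ there is an instance on a simple planar graph with $n$ vertices, with one edge of length 3 and all other lengths in $\{0,1,2\}$, such that $Q$ has Chvátal rank at least $\log\log n-O(1)$.*

As in Rothvoß and Sanità (2017), we follow a point that approaches $Q_I$ and show that only cuts with large coefficients can separate it. Here the coefficients are forced by one long cycle of TERs.

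### 4.1 The instance

Let $p<q$ be consecutive Fibonacci numbers with $q\ge3$. Then $1/2\le p/q\le2/3$ and $q^2-pq-p^2=\pm1$.

Take a wheel with $2(p+q)$ spokes. List its edges cyclically as $u_1,\dots,u_{4(p+q)}$, so that the odd positions are spokes and each rim edge stands between the two spokes it meets. Cut the list into blocks of four edges. Give $p$ blocks the lengths $(0,1,1,0)$ and $q$ blocks the lengths $(0,2,1,1)$.

Let $S$ be the set of spokes. The TERs of $S$ in the wheel are the cyclically consecutive pairs $\{u_j,u_{j+1}\}$. Let $v_j$ be the vector of the $j$th pair, with $+1$ on the rim edge and $-1$ on the spoke. Call $l(v_j)$ the *type* of $j$. The types along the two kinds of blocks are $(1,0,-1,0)$ and $(2,1,0,1)$, and
$$v_1-v_2+v_3-v_4+\cdots-v_{4(p+q)}=0.\tag{2}$$

At one vertex attach a triangle with edges $g_{-1},g_1,g_2$ of lengths $0,2,3$. Set $L=l(S)+4$. A tree omitting $g_d$ has length exactly $L$ if and only if its part in the wheel has length $l(S)+d$. Let $o$ be the incidence vector of $S\cup\{g_{-1},g_1,g_2\}$.

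For each $j$ we define a tree $T_j$ of length $L$.

- If $j$ has type $d\ne0$, put $T_j=o+v_j-\chi_{g_d}$.
- If $j$ has type $0$, let $j'$ be the first index of the preceding block, and put $T_j=T_{j'}+v_j$. This is a tree, because the pairs $j$ and $j'$ have no edge in common.

Each index occurs as $j'$ at most twice. Let $\bar x$ be the average of the trees $T_j$, and put
$$x^*=o-\tfrac12(\chi_{g_{-1}}+\chi_{g_1}),\qquad x(\varepsilon)=(1-\varepsilon)\bar x+\varepsilon x^*.$$
For $0\le\varepsilon\le1$, the point $x(\varepsilon)$ lies in $Q$ and has length $L$.

### 4.2 Proof of Theorem 2

**Lemma 2** *If $0<\varepsilon\le1$, then $x(\varepsilon)\notin Q_I$.*

*Proof* Put $\theta_0=0$, $\theta_1=\theta_{-1}=q$ and $\theta_2=2(q-p)$. Then $p(\theta_1+\theta_{-1})+q(\theta_2-2\theta_1)=0$. So we can choose weights $w$ successively around the wheel such that $w(v_j)=\theta_d$ whenever $j$ has type $d$. Put $w(g_d)=\theta_d$.

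Consider a tree of length $L$ that omits $g_d$. By (F1), its part in the wheel is $S$ plus a sum of vectors $v_j$ whose types add up to $d$. Either exactly one of them has nonzero type, and that type is $d$, or at least two have nonzero type. Since $\theta_{-1},\theta_1,\theta_2\in[2q/3,q]$, the sum has weight at least $\theta_d$ in both cases. Hence the tree has weight at least $w(o)$.

A point of $Q_I$ of length $L$ is a convex combination of such trees. But $w(T_j)=w(o)$ for all $j$, so $w(x(\varepsilon))=w(o)-\varepsilon q<w(o)$. □

**Lemma 3** *If $8/q\le\varepsilon\le1$ and $x(\varepsilon)\in Q^{(t)}$, then $x(\varepsilon')\in Q^{(t+1)}$ for $\varepsilon'=\varepsilon^2/2^{11}$.*

*Proof* Suppose that $a(x(\varepsilon'))<\mu$, where $a\in\mathbb Z^E$ and $\mu=\lceil\min_{Q^{(t)}}a\rceil$. The numbers $\delta_j=a(T_j)-\mu$ are nonnegative. Let $\delta$ be their average, and let $D=a(\bar x)-a(x^*)$.

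We have $\delta-\varepsilon'D<0$. Since $x(\varepsilon)\in Q^{(t)}$, we also have $\delta-\varepsilon D>-1$. Therefore
$$0<D<2/\varepsilon,\qquad \delta<\varepsilon'D<2\varepsilon'/\varepsilon .$$

Define the integers $\pi_d=\mu-a(o)+a(g_d)$. If $j$ has type $d\ne0$, then $a(v_j)=\pi_d+\delta_j$. If $j$ has type $0$, then $a(v_j)=\delta_j-\delta_{j'}$. Put
$$A=\pi_1+\pi_{-1},\qquad B=2\pi_1-\pi_2,\qquad r=qB-pA.$$
Applying $a$ to (2) yields
$$|r|\le3\sum_j\delta_j=12(p+q)\delta<48q\varepsilon'/\varepsilon<q\varepsilon/24 .$$
Moreover $A=2(\mu-a(x^*))=2(D-\delta)$, so $1\le A<4/\varepsilon\le q/2$. It follows that $|r|<q/(6A)$. Now
$$q^2(A^2-AB-B^2)=(q^2-pq-p^2)A^2-r(qA+2pA+r).$$
The right side has absolute value at most $q^2(\frac14+\frac12+\frac1{36})<q^2$. Hence the integer $A^2-AB-B^2$ is zero. This is impossible for $A\ne0$, because $\sqrt5$ is irrational. □

Put $\varepsilon_t=2^{-11(2^t-1)}$, so that $\varepsilon_0=1$ and $\varepsilon_{t+1}=\varepsilon_t^2/2^{11}$. By Lemma 3, $x(\varepsilon_t)\in Q^{(t)}$ whenever $11\cdot2^t\le\log q$. By Lemma 2, the rank is at least $\log\log q-O(1)$.

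Finally, choose $q$ largest with $2(p+q)+3\le n$, so that $q=\Omega(n)$. Add pendant edges of length 0 to reach $n$ vertices. Their coordinates are constantly 1, so they do not affect the rank. □

## 5 Extension to CMST with $l(e)\in\{0,1,\dots,\Delta\}$

**Theorem 3** *For each $\Delta\ge1$ there is a constant $C_\Delta$ such that, for every instance with $m$ edges and lengths in $\{0,\dots,\Delta\}$, the Chvátal rank of $Q$ is at most $C_\Delta\log\log(m+4)$.*

In this section, constants may depend on $\Delta$. The proof has three parts. First, the optimality of a tree is reduced to a bounded list of nonnegative numbers. Second, we show that this list can be taken integral and of polynomial size. Third, we shrink the list to zero in $O(\log\log m)$ steps, each of which costs a constant number of rounds.

The last part refines the scaling method of Eisenbrand and Schulz (2003), which divides by 2 in each step. We divide by real numbers chosen to leave small remainders.

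**Definition 2** For $z,z'\in\mathbb Z^k_{\ge0}$, we call $z\to z'$ a *step* with *factor* $b\ge1$ if every coordinate of $z-bz'$ lies in $[0,k+1]$.

Write $\|z\|$ for the maximum norm, and put $\Lambda(z)=\log\log(\|z\|+4)$. The following statement is proved in Section 6.

**Proposition 1** *Every $z\in\mathbb Z^k_{\ge0}$ can be taken to $0$ in $O_k(\Lambda(z))$ steps.*

### 5.1 Trees near a minimum spanning tree

Call $c$ *generic* if distinct edge sets have distinct weights. If $T_0$ is $c$-minimum, then $c$ is a limit of generic vectors for which $T_0$ is still minimum. Put $K=2\Delta(\Delta+1)^3+\Delta$.

The next lemma adapts the argument with single-length exchanges of Eisenbrand et al. (2024) so that it also respects weights.

**Lemma 4** *Let $T_0$ be $c$-minimum, and let $T$ be a tree with $|l(T)-l(T_0)|\le\Delta$. Then there is a tree $T'$ with $l(T')=l(T)$, $c(T')\le c(T)$ and $|T'\setminus T_0|\le K$.*

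*Proof* By taking limits, assume that $c$ is generic. Assume also that $T$ is the lightest tree of its length, and suppose that $r=|T\setminus T_0|>K$. Contract $T\cap T_0$ and delete the edges outside $T\cup T_0$.

Call a pair $X\subseteq T$, $Y\subseteq T_0$ *good* if $T-X+Y$ is the lightest tree that contains $T\setminus X$ and lies in $T\cup Y$. The pair $(T,T_0)$ is good.

A good pair can be shrunk on either side. Indeed, $Y$ is the minimum tree of the minor $(T\cup Y)/(T\setminus X)$. Given $X'\subseteq X$, contract $X\setminus X'$ in this minor. The new minimum tree avoids $X'$, since each edge of $X'$ is still spanned by lighter edges. So $(X',Y')$ is good for some $Y'\subseteq Y$. Given instead $Y'\subseteq Y$, delete $Y\setminus Y'$. The new minimum tree contains $Y'$, so $(X',Y')$ is good for some $X'\subseteq X$.

Let $X_j=\{e\in T:l(e)\ge j\}$ and $Z_j=\{e\in T_0:l(e)>j\}$. Then
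$$\sum_{j=0}^\Delta(|X_j|-|Z_j|)=r+l(T)-l(T_0)\ge r-\Delta.$$
So some $j$ has $|X_j|-|Z_j|\ge2\Delta(\Delta+1)^2$. Shrink $(T,T_0)$ to a good pair $(X_j,Y)$. At least $2\Delta(\Delta+1)^2$ edges of $Y$ have length at most $j$. Shrink to the largest group of these with a common length. Then shrink to the largest group with a common length on the other side.

We obtain a tree $T_1$ lighter than $T$. It arises from $T$ by replacing $r_1\ge2\Delta$ edges of one length $a$ by edges of one length $a-d_1$, where $0\le d_1\le\Delta$. Applying the same argument to $\Delta-l$ gives a tree $T_2$ lighter than $T$, which replaces $r_2\ge2\Delta$ edges of one length $a'$ by edges of length $a'+d_2$, where $0\le d_2\le\Delta$.

By the choice of $T$, both $d_1$ and $d_2$ are positive. The point
$$T+\frac{d_2}{r_1}(T_1-T)+\frac{d_1}{r_2}(T_2-T)$$
lies in $P$. It has an integer profile, length $l(T)$ and weight less than $c(T)$. By (F2), some tree of length $l(T)$ is lighter than $T$, a contradiction. □

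For a tree $T$ of profile $y$, let $T_y$ be the lightest tree of that profile. The following lemma bounds $c(T_y)$ from below using only a bounded number of values. The comparison of prices in its proof is the gross substitutes idea of Kelso and Crawford (1982).

**Lemma 5** *Let $c$ be generic and let $T_0$ be $c$-minimum. There is a set $\Theta$ of nonnegative reals, of size bounded in terms of $\Delta$, with the following property. For each tree $T$ with $|T\setminus T_0|\le K$, there is a list of at most $(2\Delta+3)K$ pairs of edges $(e_i,f_i)$, with labels $\vartheta_i\in\Theta$, such that*
$$T-T_0=\sum_i(\chi_{f_i}-\chi_{e_i}),\qquad c(f_i)-c(e_i)\ge\vartheta_i,\qquad\sum_i\vartheta_i\ge c(T_{y(T)})-c(T_0).$$

*Proof* At most $(2K+1)^{\Delta+1}$ profiles occur among these trees, so it suffices to treat one profile $y$.

*Prices.* For small $\varepsilon>0$, the tree $T_y$ is still the lightest of its profile after the weights of its edges are raised by $\varepsilon$. By (F2) and linear programming duality, there are reals $p_0,\dots,p_\Delta$ such that $T_y$ is the unique minimum tree for $\tilde c(e)=c(e)-p_{l(e)}$.

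*Two small sets.* For each length $a$, let $S_a$ be a minimum tree for $c_a=\min(c,\tilde c+p_a)$. An edge outside $T_0$ is spanned by edges of strictly smaller $c$. An edge outside $T_y$ is spanned by edges of strictly smaller $\tilde c$. Hence
$$S_a\cap E_b\subseteq T_0\ \text{ if }p_b\le p_a,\qquad S_a\cap E_b\subseteq T_y\ \text{ if }p_b>p_a.$$
In particular $S_a\cap E_a\subseteq T_0$. Since $|S_a|=|T_0|$,
$$|(T_0\setminus S_a)\cap E_a|=\sum_{b\ne a}\big(|S_a\cap E_b|-|T_0\cap E_b|\big)\le\sum_b\big(y_b-|T_0\cap E_b|\big)^+\le K.$$
So $U=\bigcup_a\big((T_0\setminus S_a)\cap E_a\big)$ has at most $(\Delta+1)K$ edges.

Let $W_b$ be the $c$-minimum spanning forest of the edges of length $b$ in $G/(T_0\setminus U)$, and put $W=\bigcup_bW_b$. Then $|W|\le(\Delta+1)|U|$. The labels for the profile $y$ are the numbers $(p_b-p_a)^+$, together with the nonnegative numbers $c(f)-c(e)$ with $e\in U$ and $f\in W$.

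*Improving $T$.* Write $e\prec f$ if $c(e)<c(f)$ and $\tilde c(e)\le\tilde c(f)$. This relation is a strict partial order. Starting from $T$, replace a tree edge $f$ by an edge $e\prec f$ as long as this gives a tree. Let $T'$ be the final tree.

If $e\in E_a\setminus T'$, then each other edge $f$ of its fundamental cycle has $c(f)<c(e)$ or $\tilde c(f)<\tilde c(e)$. In both cases $c_a(f)<c_a(e)$, so $e\notin S_a$. Thus $T_0\setminus T'\subseteq U$.

Suppose that $f\in T'\setminus T_0$ has length $b$ and $f\notin W_b$. Then $f$ is spanned by $T_0\setminus U$ together with lighter edges of length $b$. Since $T_0\setminus U\subseteq T'-f$, one of these lighter edges could replace $f$ in $T'$. This contradicts the choice of $T'$. Thus $T'\setminus T_0\subseteq W$.

*The list.* Tracking the replacements gives a bijection $\psi:T\to T'$ with $\psi(f)\preceq f$. From each $f\in T\setminus T'$, iterate $\psi$ until it leaves $T$. This matches $T\setminus T'$ with $T'\setminus T$ in pairs $(e,f)$ with $e\prec f$. There are at most $K+|U|$ such pairs. Label each by $(p_{l(f)}-p_{l(e)})^+$, which is at most $c(f)-c(e)$.

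Next, match $T_0\setminus T'$ with $T'\setminus T_0$ by TERs $(e,f)$ of $T_0$. There are at most $|U|$ of them. Label each by $c(f)-c(e)\ge0$. The sum of all labels is at least
$$p\cdot y-p\cdot y(T')+c(T')-c(T_0)=p\cdot y+\tilde c(T')-c(T_0)\ge c(T_y)-c(T_0).\qquad\square$$

### 5.2 From steps to rounds of cuts

Fix a tree $T_0$ with $L-\Delta\le l(T_0)\le L$, a generic $c$ for which $T_0$ is minimum, and $\lambda\ge0$. For any $c'$ and $\lambda'$, put
$$F_{c',\lambda'}(x)=c'(x)-c'(T_0)+\lambda's(x).$$

Let $\theta_1=\lambda$, and let $\theta_2,\dots,\theta_k$ be the elements of the set $\Theta$ of Lemma 5. Thus $k=O(1)$. For $z\in\mathbb R^k_{\ge0}$, let $\mathcal C(z)$ be the set of pairs $(c',\lambda')$ such that

- $c'(f)\ge c'(e)$ for every TER $(e,f)$ of $T_0$;
- $\lambda'\ge z_1$;
- $c'(f)-c'(e)\ge z_i$ whenever $i\ge2$ and $c(f)-c(e)\ge\theta_i$.

Note that $(c,\lambda)\in\mathcal C(\theta)$.

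Call a feasible tree $T$ *near* if $|T\setminus T_0|\le K$. For such a tree, define $\nu_T\in\mathbb Z^k_{\ge0}$ as follows. Its first entry is $s(T)$. For $i\ge2$, its $i$th entry counts the pairs with label $\theta_i$ in the list of Lemma 5. The entries of $\nu_T$ add up to at most $K_1=(2\Delta+3)K+\Delta(K+1)$. Put
$$\varphi(z)=\min_{T\text{ near}}\nu_T\cdot z.$$

**Lemma 6** *If $(c',\lambda')\in\mathcal C(z)$, then $F_{c',\lambda'}\ge\varphi(z)$ on $Q_I$. Moreover, $\varphi(\theta)\ge\min_{Q_I}F_{c,\lambda}$.*

*Proof* For a near tree $T$, summing over its list gives $F_{c',\lambda'}(T)\ge\nu_T\cdot z$. A feasible tree shorter than $T_0$ is no better than the near tree $T_0$. Any other feasible tree is no better than some near tree, by Lemma 4 applied to $c'$. This proves the first claim.

For the second, Lemma 5 gives $\nu_T\cdot\theta\ge F_{c,\lambda}(T_{y(T)})$, and $T_{y(T)}$ is feasible. □

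Say that $z$ is *settled after $t$ rounds* if $F_{c',\lambda'}\ge\varphi(z)$ holds on $Q^{(t)}$ for all $(c',\lambda')\in\mathcal C(z)$. The vector $0$ is settled after $0$ rounds.

**Lemma 7** *If $z\to z'$ is a step and $z'$ is settled after $t$ rounds, then $z$ is settled after $t+O(1)$ rounds.*

*Proof* Let $(c',\lambda')\in\mathcal C(z)$. Since $s\ge0$ on $Q$, we may assume $\lambda'=z_1$. The vector $c'$ is the average of the vectors $\lfloor c'+\tau\mathbf 1\rfloor$ over $\tau\in[0,1)$. As $z$ is integral, each of these still satisfies the constraints of $\mathcal C(z)$. So we may assume that $F=F_{c',\lambda'}$ has integer coefficients.

Let $b$ be the factor of the step. Then $(c'/b,\lambda'/b)\in\mathcal C(z')$. Hence on $Q^{(t)}$ we have
$$F\ge\varphi(bz')\ge\varphi(z)-(k+1)K_1.$$
It remains to show that this bound can be raised by one in $O(1)$ rounds.

Suppose $F\ge\beta$ on $Q^{(u)}$ for an integer $\beta<\varphi(z)$. Let $\Phi$ be the face of $Q^{(u)}$, possibly empty, on which $F=\beta$. The polytope $y(\Phi)\subseteq\mathbb R^{\Delta+1}$ has no integer point. Otherwise (F2) would give a feasible tree with $F\le\beta$, contrary to Lemma 6.

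Since $y$ is an integral linear map, cuts for $y(\Phi)$ pull back to cuts for $\Phi$. By (F3), $\Phi^{(\eta)}=\emptyset$ for $\eta=\eta(\Delta+1)$. Again by (F3), $F>\beta$ on $Q^{(u+\eta)}$. Therefore $F\ge\beta+1$ on $Q^{(u+\eta+1)}$. □

### 5.3 Proof of Theorem 3

By Lemma 1, it suffices to find $t=O(\log\log(m+4))$, depending only on $m$ and $\Delta$, such that $F_{c,\lambda}$ has the same minimum over $Q^{(t)}$ and $Q_I$ whenever $T_0$ is $c$-minimum, $L-\Delta\le l(T_0)\le L$ and $\lambda\ge0$. Both minima are continuous in $c$. So we may take $c$ generic and use the notation of Section 5.2.

Consider the polyhedral cone of all $(c',\lambda',z,\gamma)$ with
$$z\ge0,\qquad(c',\lambda')\in\mathcal C(z),\qquad\gamma\le\nu_T\cdot z\ \text{ for all near }T.$$
It contains $(c,\lambda,\theta,\varphi(\theta))$. Intersect it with an orthant containing this point, so that it becomes pointed.

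In the constraint matrix, each row has at most one $+1$ and at most one $-1$ in the columns of $c'$, and no other nonzero entries there. These columns therefore form a totally unimodular matrix. The other $k+2$ columns have integer entries of absolute value at most $K_1$. Expanding along them shows that every subdeterminant has absolute value at most $((m+k+2)K_1)^{k+2}$. By Cramer's rule, the cone is generated by integer vectors whose entries obey this bound.

Let $(c',\lambda',z,\gamma)$ be such a generator. By Proposition 1 and Lemma 7, $z$ is settled after $t=O(\log\log(m+4))$ rounds. So $F_{c',\lambda'}\ge\gamma$ on $Q^{(t)}$. Taking a nonnegative combination of the generators gives $F_{c,\lambda}\ge\varphi(\theta)$ on $Q^{(t)}$. Lemma 6 completes the proof. □

## 6 Proof of Proposition 1

We write $|h|$ for the Euclidean norm, and use two results from the geometry of numbers.

**Dirichlet's theorem.** For $\xi\in\mathbb R^k$ and $0<\varepsilon<1$, there is an integer $q$ with $1\le q\le\varepsilon^{-k}$ such that $q\xi$ is within $\varepsilon$ of $\mathbb Z^k$ in the maximum norm.

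**Transference** (Håstad 1988). Let $\mathcal E\subseteq\mathbb R^k$ be a full-dimensional ellipsoid centred at $0$, and put $|h|_*=\max_{x\in\mathcal E}h\cdot x$. If $\operatorname{dist}(h\cdot\xi,\mathbb Z)\le|h|_*/(6k^2+1)$ for all $h\in\mathbb Z^k$, then $\xi+\mathcal E$ contains an integer point.

We use induction on $k$, the case $k=0$ being trivial. Constants now depend only on $k$. A step never increases a coordinate, and a vector with a zero coordinate is covered by induction. Inequalities between a vector and a number are coordinatewise.

### 6.1 Moves with a large remainder

**Lemma 8** *Let $z,z'\in\mathbb Z^k_{\ge0}$ with $z'\ne0$. Suppose that $0\le z-Bz'\le B/H$, where $H\ge2$ is an integer and $1\le B\le H^A$. Then $z$ can be taken to $z'$ in $A+O(\Lambda(z))$ steps.*

*Proof* Let $B'\ge B$ be largest with $z-B'z'\ge0$. Put $N=\lfloor B'\rfloor$ and
$$x^0=\big\lfloor (N/B')(z-B'z')\big\rfloor.$$
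Then $z\to x^0+Nz'$ is a step with factor $B'/N<2$. The vector $x^0$ has a zero coordinate, and $\|x^0\|\le\min(N/H,\,H^A,\,\|z\|)$.

By induction, $x^0$ can be taken to $0$ in $O(\Lambda(z))$ steps whose remainders lie in $[0,k]$. We arrange that all factors are at most $H$. A step into $0$ can be given factor 1. A step $x\to x'\ne0$ with factor $b$ is replaced by
$$x\to H^jx'\to H^{j-1}x'\to\dots\to x',\qquad j=\lfloor\log_Hb\rfloor.$$
The product of these factors $b$ is at most $\|x^0\|$, so at most $A$ steps are added.

We now carry a multiple of $z'$ along this sequence, keeping the invariant $\|x\|\le N/H$. Given a step $x\to x'$ with factor $b\le H$, put $N'=\lceil N/b\rceil$ and $\tilde b=N/N'\in[1,b]$. Then $\|x'\|\le N'/H$ and $b-\tilde b\le b/N'$. Hence
$$(x+Nz')-\tilde b(x'+N'z')=(x-bx')+(b-\tilde b)x'$$
has all coordinates in $[0,k+1]$. The sequence ends at a positive integer multiple of $z'$, and one more step reaches $z'$. □

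### 6.2 Following a ray

Let $\theta$ be a positive integer vector, to be taken to $0$. Put
$$R=\max\big(R_0,\lceil\theta_{\max}/\theta_{\min}\rceil\big),\qquad\rho=R^{-3},$$
where $R_0\ge\max(12,6k^2+1)$ is a sufficiently large integer constant.

We maintain a point $\alpha=\sigma\theta$ with $\alpha_{\min}\ge1$, and an integer vector $z$ with $\|z-\alpha\|\le\rho$. Initially $\sigma=1$ and $z=\theta$. While $\alpha_{\min}\ge R^{3k+1}$, we make a *move*, which replaces $(\alpha,z)$ by $(\alpha/\beta,z')$. The move is determined by
$$v=\min\{|h\cdot\alpha|:\ h\in\mathbb Z^k\setminus\{0\},\ |h\cdot\alpha|\ge R^{-4}|h|\}.$$
The minimum exists because only finitely many admissible $h$ lie below any given value. Unit vectors show that $v\le\alpha_{\min}$.

*Case 1: $v\ge R^4$.* Put $\beta_0=v/R$, $\xi=\alpha/\beta_0$ and
$$\mathcal E=\{(t\alpha/2+\rho u)/\beta_0:\ t\in\mathbb R,\ u\in\mathbb R^k,\ t^2+|u|^2\le1\}.$$
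Then $|h|_*=\beta_0^{-1}\sqrt{(h\cdot\alpha)^2/4+\rho^2|h|^2}$. Let $h\neq0$ be integral. If $|h\cdot\alpha|<R^{-4}|h|$, then $|h\cdot\xi|\le|h|_*/R$. Otherwise $|h|_*\ge R/2$. In both cases $\operatorname{dist}(h\cdot\xi,\mathbb Z)\le|h|_*/R$.

By transference, there are an integer vector $z'$ and $\beta\in[2\beta_0/3,2\beta_0]$ with
$$\|z'-\alpha/\beta\|\le\rho/\beta_0\le\min(\rho,2\rho/\beta).$$
Here $v^{1/4}\le\beta\le\alpha_{\min}$.

*Case 2: $v<R^4$.* Apply Dirichlet's theorem to $\alpha/R^{3k+1}$ with $\varepsilon=\rho$. This gives $\beta\in[R,R^{3k+1}]$ and an integer vector $z'$ with $\|z'-\alpha/\beta\|\le\rho$.

*The cost of a move.* In both cases the invariants are preserved, $z'$ is positive, and $z'_{\max}/z'_{\min}\le2R$. Put $\mu=\|z-\beta z'\|$ and $B=\beta-\mu/z'_{\min}$. Then
$$0\le z-Bz'\le3R\mu.$$

In Case 1, $\mu\le3\rho$. So $B\ge1$ and $3R\mu\le1$, and the move is a single step.

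In Case 2, $\mu\le2\beta\rho$. So $B\ge\beta/2$ and $3R\mu\le B/R$. Lemma 8, with $H=R$ and $A=3k+1$, performs the move in $O(\Lambda(\theta))$ steps.

For each move put $\hat v=\max(v,R^4)$. In both cases $\beta\ge\hat v^{1/4}$.

**Lemma 9** *Let $J=16k+16$. For each $M\ge R^4$, at most $kJ$ moves have $M\le\hat v<M^2$.*

*Proof* For each such move, a vector $h$ attaining $v$ satisfies
$$|h|\le M^4,\qquad M^{-1}\le\sigma|h\cdot\theta|\le M^2,$$
and the move divides $\sigma$ by at least $M^{1/4}$.

Suppose there are more than $kJ$ such moves. Taking every $J$th one gives integer vectors $h_0,\dots,h_k$ with $h_0\cdot\theta\neq0$ and
$$|h_{i+1}\cdot\theta|\ge M^{J/4-3}|h_i\cdot\theta|=M^{4k+1}|h_i\cdot\theta|.$$
By Cramer's rule and Hadamard's inequality, there is a nontrivial integer relation $\sum_i n_ih_i=0$ with all $|n_i|\le M^{4k}$. Take its inner product with $\theta$. Since $M>k$, the last nonzero term exceeds all earlier terms together in absolute value. This is a contradiction. □

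Apply Lemma 9 with $M=R^{4\cdot2^j}$ for $j=0,1,\dots$. Since $\hat v\le\max(R^4,\|\theta\|)$, there are $O(\Lambda(\theta))$ moves in all. Every move of Case 2 has $\hat v=R^4$, so there are only $O(1)$ of those. The moves therefore use $O(\Lambda(\theta))$ steps in total.

### 6.3 Removing the smallest coordinate

When the moves stop, $z$ is positive and $\|z\|\le R^{3k+3}$. If $R=R_0$, then $O(1)$ steps $z\to\lfloor z/2\rfloor$ reach $0$.

Otherwise $\theta_{\max}/\theta_{\min}>R-1$. Ordering the coordinates as $z_1\le\dots\le z_k$, we then have $z_k\ge(R/2)z_1$. We use Dirichlet's theorem repeatedly, in the manner of Frank and Tardos (1987).

For an integer $H\ge2$, define $\varepsilon_k=1/(kH)$ and $\varepsilon_{i-1}=\varepsilon_i^{k+1}/k$ for $i=k,\dots,1$. There is a constant $A_1\geq1$ such that $\varepsilon_0\ge H^{-A_1}$ for all $H\ge2$. Take $H=\lfloor(R/2)^{1/A_1}\rfloor$, which is at least 2 when $R_0$ is large enough.

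For $1\le i\le k$, apply Dirichlet's theorem to $\varepsilon_i^{k+1}z/z_i$ with accuracy $\varepsilon_i$. We obtain $t_i>0$ such that $t_iz$ is within $\varepsilon_i$ of $\mathbb Z^k$ and
$$\varepsilon_i^{k+1}\le t_iz_i\le\varepsilon_i.$$

Put $t=\sum_it_i$, and consider $tz_j=\sum_it_iz_j$. The terms with $i<j$ add up to an integer plus an error of absolute value at most $k\varepsilon_{j-1}=\varepsilon_j^{k+1}\le t_jz_j$. Each term with $i\ge j$ lies in $[0,\varepsilon_i]$. Hence the fractional part of $tz_j$ is at most $k\varepsilon_k=1/H$. For $j=1$ we even have $tz_1\le1/H$.

Set $z'=\lfloor tz\rfloor$ and $B=1/t$. Then $z'_1=0$, $B\ge1$ and $0\le z-Bz'\le B/H$. Also
$$tz_k\ge(R/2)\,t_1z_1\ge(R/2)H^{-A_1}\ge1.$$
Therefore $z'\ne0$ and $B\le z_k\le R^{3k+3}$. Since $R\le H^{2A_1+1}$, we have $B\le H^{O(1)}$.

Lemma 8 takes $z$ to $z'$ in $O(\Lambda(\theta))$ steps. As $z'_1=0$, the induction hypothesis takes $z'$ to $0$ in $O(\Lambda(\theta))$ further steps. □

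## 7 Conclusion

We have determined the order of the worst-case Chvátal rank of the natural CMST relaxation for every fixed bound on the lengths. One round of parity cuts is exact for lengths 0, 1 and 2. From length 3 onwards, the worst-case rank over simple graphs is $\Theta(\log\log n)$, and the lower bound already holds for planar graphs.

The constant $C_\Delta$ produced by our proof is large, and its true growth remains open. Theorem 3 gives no useful bound when $\Delta$ is comparable to $n$.
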